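\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pb}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}
\newcommand{\tod}{\xrightarrow{\,d\,}}

\begin{document}
\title{Testing symmetry of innovations in autoregression without densities, variances or rates of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}

A stationary $AR(p)$ process is observed, and the hypothesis is that its innovations are symmetric about zero. Boldin and Shabakaeva found the limit law of the residual omega-square statistic for this problem. They assumed a finite variance, a distribution function with a bounded second derivative, and an $n^{1/2}$-consistent estimator of the coefficients.

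We show that the same limits hold, under the hypothesis and under local alternatives, for every continuous innovation distribution with $\E\ln^2(1+|\eps_1|)<\infty$ and every consistent estimator. These conditions are exact. If the coefficients are nonnegative and not all zero, and either condition on the innovations fails, then the statistic tends to infinity under the hypothesis for some consistent estimator.

Under the same conditions we treat observations with gross errors. The errors may have any distribution if their intensity is $O(n^{-1/2})$, and any vanishing intensity if their distribution is symmetric.

\medskip
\noindent\textbf{Key words:} autoregression, symmetry, residuals, omega-square test, outliers, logarithmic moment, regeneration.

\section{Introduction and statement of the problem}

Let $\{u_t\}$ be the stationary solution of
\begin{equation}\label{ar}
u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\eps_t,\qquad t\in\mathbb Z.
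\end{equation}
The order $p$ is known. The vector $\beta=(\beta_1,\dots,\beta_p)^T$ and the distribution function (d.f.) $G$ of the i.i.d.\ innovations $\eps_t$ are not. The standing assumptions are that the roots of $z^p-\beta_1z^{p-1}-\dots-\beta_p$ lie in the open unit disc and that $\E\ln(1+|\eps_1|)<\infty$. They ensure that the solution exists.

The hypothesis to be tested is
\[
\mathbb S:\quad \eps_1\overset{d}{=}-\eps_1 .
\]
As in \cite{BS}, local alternatives are mixtures of a symmetric d.f.\ $P$ and another d.f.\ $Q$:
\begin{equation}\label{alt}
\mathbb A_n(\rho):\quad G=(1-\rho_n)P+\rho_nQ,\qquad n^{1/2}\rho_n\to\rho\in[0,\infty).
\end{equation}
The hypothesis $\mathbb S$ is the case $\rho_n=0$, and we then put $Q=P=G$.

There are two schemes of observation. In the first, one sees $u_{1-p},\dots,u_n$. In the second, a local version of the contamination model of \cite{MY}, one sees
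\begin{equation}\label{out}
y_t=u_t+z_t\xi_t,\qquad t=1-p,\dots,n.
\end{equation}
Here the $z_t$ are i.i.d.\ Bernoulli variables with mean $\gamma_n\to0$, the outliers $\xi_t$ are i.i.d.\ with an unknown law $\Pi$, and the three sequences are independent.

Boldin and Shabakaeva \cite{BS} studied an omega-square test in the first scheme and a chi-square test in the second, with $\gamma_n$ of order $n^{-1/2}$. They require $P$ and $Q$ to have zero means, finite variances and bounded second derivatives, and the estimator of $\beta$ to be $n^{1/2}$-consistent. Their argument in the first scheme rests on the fact that the empirical d.f.'s of residuals and of innovations differ by $o_P(n^{-1/2})$. This fact goes back to \cite{B82}. It holds for a uniformly continuous density \cite{K91} and under local alternatives \cite{B19}. Residual processes for innovations attracted to a stable law are studied in \cite{BG}. Symmetry tests for more general dynamic models use a martingale transformation \cite{BN} or the bootstrap \cite{DE}. An empirical central limit theorem without densities is proved in \cite{DDV} for one fixed linear process with bounded innovations, under a condition on the modulus of continuity of its marginal d.f. We know of no earlier limit theorem for residual symmetry statistics that dispenses with a density and with a rate of estimation.

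Under our conditions the two empirical d.f.'s need not be $o_P(n^{-1/2})$-close (Remark \ref{fail}), so the argument has to be different. Under $\mathbb S$ the residuals computed with \emph{any} fixed coefficient vector are symmetrically distributed, so the test process has no bias to expand. What must be proved is that its fluctuations are equicontinuous in the coefficients. We do this without mixing assumptions and with an arbitrary modulus of continuity of $G$.

Section 2 gives the results for the first scheme, including the necessity of the conditions. Section 3 treats the second scheme, and Section 4 contains the proofs.

\section{Testing symmetry when there are no outliers}

Given an estimator $\hat\beta_n$, form the residuals $\hat\eps_t=u_t-\sum_{j=1}^p\hat\beta_{jn}u_{t-j}$, $t=1,\dots,n$, and let $\hat G_n$ be their empirical d.f. Put
\begin{equation}\label{stat}
\begin{gathered}
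\hat S_n(x)=n^{1/2}[\hat G_n(x)+\hat G_n(-x)-1],\\
\hat\omega_n^2=\int\hat S_n^2\,d\hat G_n,\qquad \hat D_n=\sup_x|\hat S_n(x)|.
\end{gathered}
\end{equation}
The statistic $\hat\omega_n^2$ is that of \cite{BS}. Its version for i.i.d.\ data was studied by Orlov \cite{Or}. Let $v$ be a Brownian bridge on $[0,1]$, and write
\[
V(x)=v(P(x))+v(1-P(x)),\qquad a(x)=Q(x)+Q(-x)-1.
\]
We use three conditions.

\medskip
\noindent\textbf{Condition (i).} $P$ and $Q$ are continuous.

\noindent\textbf{Condition (ii).} $\int\ln^2(1+|x|)\,dP(x)<\infty$ and $\int\ln^2(1+|x|)\,dQ(x)<\infty$.

\noindent\textbf{Condition (iii).} $\hat\beta_n\to\beta$ in probability under the sequence of models considered.

\medskip
An estimator that satisfies (iii) whenever (i) and (ii) hold is given in Proposition \ref{est}.

\begin{theorem}\label{main}
Let Conditions {\rm(i)--(iii)} hold.

$1^\circ$. Under $\mathbb S$,
\[
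\hat\omega_n^2\tod\int_0^1[v(t)+v(1-t)]^2\,dt,\qquad
\hat D_n\tod\sup_{0\le t\le1}|v(t)+v(1-t)|.
\]

$2^\circ$. Under $\mathbb A_n(\rho)$,
\[
\hat\omega_n^2\tod\int(V+\rho a)^2\,dP,\qquad \hat D_n\tod\sup_x|V(x)+\rho a(x)|.
\]
\end{theorem}

The substitution $t=P(x)$ turns the omega-square limit in $2^\circ$ into that of \cite[Theorem 2.1]{BS}. Let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of the first limit in $1^\circ$; tables are in \cite{Ma}. The test that rejects when $\hat\omega_n^2>c_{1-\alpha}$ has asymptotic level $\alpha$. This now covers singular continuous innovations, innovations with no finite moment of any positive order, and estimators that converge arbitrarily slowly.

Neither condition on the innovations can be relaxed.

\begin{theorem}\label{nec}
Let $\mathbb S$ hold, let $\beta\ne0$, and let $\beta_j\ge0$ for all $j$. If $G$ has an atom, or if $\E\ln^2(1+|\eps_1|)=\infty$, then there are nonrandom vectors $b_n\to\beta$ such that, with $\hat\beta_n=b_n$,
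\[
\hat\omega_n^2\to\infty\quad\text{in probability}.
\]
Thus, for such $\beta$, the conclusion of Theorem \ref{main}, $1^\circ$, holds for every consistent estimator if and only if $G$ is continuous and $\E\ln^2(1+|\eps_1|)<\infty$.
\end{theorem}

\begin{remark}
The reason for the squared logarithm is that an innovation of size $e^L$ fixes the signs of about $L$ later residuals, up to a constant factor, when the coefficients are slightly wrong. These runs must have a finite second moment. Theorem \ref{nec} concerns the class of all consistent estimators. We do not claim that (ii) is necessary for each particular estimator or for each $\beta$.
\end{remark}

\begin{remark}\label{fail}
Let $p=1$, $\beta=0$, $\hat\beta_n=n^{-1/2}$, and let $G$ be uniform on $[-1,1]$. The empirical d.f.\ $G_n$ of the innovations has $G_n(1)=1$. On the other hand, $1-\hat G_n(1)$ is an average of 1-dependent indicators with mean $n^{-1/2}/8$. Hence $n^{1/2}[\hat G_n(1)-G_n(1)]\to-1/8$ in probability. So relation (2.3) of \cite{BS} fails in a case where Theorem \ref{main} applies.
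\end{remark}

\section{Testing symmetry when outliers are present}

Now $\hat\beta_n$, the residuals and the statistics \eqref{stat} are computed from the observations \eqref{out}. We also consider the chi-square statistic of \cite{BS}. Fix $0=x_0<x_1<\dots<x_k=\infty$ with $p_j=P(x_j)-P(x_{j-1})>0$. Let $\hat\nu_j^+$ and $\hat\nu_j^-$ count the residuals in $(x_{j-1},x_j]$ and in $(-x_j,-x_{j-1}]$, and put
\[
\hat\chi_n^2=\sum_{j=1}^k\frac{(\hat\nu_j^+-\hat\nu_j^-)^2}{2\hat\nu_j^+}.
\]
With $\beta_0=-1$, define
\[
d(x,\Pi)=\sum_{j=0}^p\E\,[P(x+\beta_j\xi_1)+P(-x+\beta_j\xi_1)-1].
\]
This is the symmetrization of the shift $\Delta(x,\Pi)$ in \cite{BS}.

\begin{theorem}\label{outl}
Let $\mathbb A_n(\rho)$ and Conditions {\rm(i)--(iii)} hold. Assume one of the following.

$1^\circ$. $n^{1/2}\gamma_n\to\gamma\in[0,\infty)$ and $\Pi$ is arbitrary. In this case put $\mu=\rho a+\gamma d(\cdot,\Pi)$.

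$2^\circ$. $\gamma_n\to0$ at any rate and $\Pi$ is symmetric about zero. In this case put $\mu=\rho a$.

\noindent Then $\hat S_n$ converges weakly to $V+\mu$ in the uniform norm, and
\[
\hat\omega_n^2\tod\int(V+\mu)^2\,dP,\qquad \hat D_n\tod\sup_x|V(x)+\mu(x)|.
\]
The statistic $\hat\chi_n^2$ converges in law to the chi-square distribution with $k$ degrees of freedom and noncentrality
\[
\sum_{j=1}^k\frac{[\mu(x_j)-\mu(x_{j-1})]^2}{2p_j},\qquad\text{where }\mu(\infty)=0.
\]
\end{theorem}

Since no rate is needed, one estimator serves in all these cases. We use the minimum error entropy criterion of \cite{EP}.

\begin{proposition}\label{est}
Put $e_t(b)=y_t-\sum_{j=1}^pb_jy_{t-j}$. Let $\tilde\beta_n$ be a measurable maximizer of
\[
L_n(b)=n^{-2}\sum_{s,t=1}^n\exp\{-[e_t(b)-e_s(b)]^2/2\}
\]
over the cube $\max_j|b_j|\le2^p$. Under $\mathbb A_n(\rho)$ and Conditions {\rm(i), (ii)}, $\tilde\beta_n\to\beta$ in probability for any $\gamma_n\to0$ and any $\Pi$.
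\end{proposition}

\begin{remark}
Let $W(\rho,\gamma,\Pi)$ be the limiting power of the omega-square test in case $1^\circ$. Then
\[
|W(\rho,\gamma,\Pi)-W(\rho,0,\Pi)|\le C_\alpha(p+1)\gamma,
\]
where $C_\alpha$ depends only on $\alpha$. So the test is qualitatively robust in the sense of \cite{BS}. To see this, note that $|d|\le p+1$, so the $L^2(P)$ norm of $V+\mu$ moves by at most $(p+1)\gamma$. Also, $\int(V+f)^2dP$ has a density bounded by an absolute constant for every $f\in L^2(P)$. Indeed, the first two terms of its Karhunen--Lo\`eve expansion form the squared length of a Gaussian vector in the plane with bounded density, and they are independent of the rest.
\end{remark}

\begin{remark}
Theorem \ref{outl} allows arbitrary convergent sequences $n^{1/2}\rho_n$ and $n^{1/2}\gamma_n$. Suppose that (iii) holds uniformly over bounded values of these two quantities. A subsequence argument then shows that the d.f.'s of $\hat\omega_n^2$ and $\hat\chi_n^2$ converge uniformly over the same range. Thus \cite[Theorem 3.1]{BS} is included.
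\end{remark}

\section{Proofs}

We work in the second scheme; the first is the case $\gamma_n=0$. Until Section \ref{secnec}, we assume \eqref{alt}, Conditions (i) and (ii), and $\gamma_n\to0$. We take $n$ so large that $\rho_n\le1/2$. Constants $C$ depend only on $p,\beta,P,Q$ and may change from line to line.

\subsection{Notation and a small-ball bound}

Take mutually independent i.i.d.\ sequences $\eta_t\sim P$, $\eta_t'\sim Q$, $z_t'\sim\mathrm{Bernoulli}(\rho_n)$ and $\zeta_t=z_t\xi_t$, $t\in\mathbb Z$. Put
\[
\eps_t=(1-z_t')\eta_t+z_t'\eta_t',\qquad M_t=|\eta_t|+|\eta_t'|.
\]
Then $|\eps_t|\le M_t$, the law of $M_t$ does not depend on $n$, and $\E\ln^2(1+M_t)<\infty$.

Let $A$ be the companion matrix of \eqref{ar} and let $\ee=(1,0,\dots,0)^T$. Write
\[
U_t=(u_t,\dots,u_{t-p+1})^T=\sum_{j\ge0}A^j\ee\,\eps_{t-j},\qquad Y_t=(y_t,\dots,y_{t-p+1})^T.
\]
Let $U_t^0$ be the same series with $\eta$ in place of $\eps$. Rows carry the maximum norm and columns the $\ell^1$ norm. Fix $\lambda\in(0,1)$ with $\|A^j\|\le C\lambda^{2j}$. The vectors $\ee,A\ee,\dots,A^{p-1}\ee$ form a basis, since the matrix they form is triangular with unit diagonal.

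For a row $c$, let
\[
\eps_t(c)=y_t-(\beta^T-c)Y_{t-1},\qquad w(c)=|cA^p|.
\]
The residuals are the $\eps_t(c)$ with $c=(\beta-\hat\beta_n)^T$.

The first lemma is a version of the familiar H\"older property of self-similar measures. Its point is that the bound does not deteriorate as $c\to0$.

\begin{lemma}\label{ball}
There is $\nu>0$ such that, whenever $w(c)>0$ and $r>0$,
\[
\sup_y\Pb\big(|cU_0-y|\le r\,w(c)\big)\le Cr^\nu .
\]
The same bound holds if any of the $z_t'$ are replaced by zeros.
\end{lemma}

\begin{proof}
Put $a_j=|cA^j|$. We have $a_{j+l}\le C\lambda^{2l}a_j$. The matrix $A$ acts bijectively on the row space of $A^p$, so $a_{j+1}\ge\lambda_1a_j$ for $j\ge p$, with some $\lambda_1\in(0,1)$. By the basis property, for each $j$ there is $j'\in[j,j+p)$ with $C^{-1}a_j\le|cA^{j'}\ee|\le Ca_j$.

Choose $0<d_1<d_2$ with $\Pb(d_1\le|\eta_0|\le d_2)=2p_0>0$. For an integer $D\ge p$, let $j_i$ be the index $j'$ that corresponds to $j=p+iD$, and put $k_i=|cA^{j_i}\ee|$, $i\ge0$. If $D$ is large enough, independently of $c$, then
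\[
k_{i+1}\le\frac{d_1}{3d_2}k_i,\qquad k_i\ge C^{-1}\lambda_1^{iD}w(c).
\]
Hence there is a nonnegative integer $N\ge C^{-1}\ln(1/r)-C$ such that $k_id_1>2rw(c)$ for all $0\le i<N$.

Call $i<N$ active if $z'_{-j_i}=0$ and $d_1\le|\eta_{-j_i}|\le d_2$. These events are independent, and each has probability at least $p_0$. Condition on all variables except the signs of the active $\eta_{-j_i}$. Then $cU_0$ equals a constant plus $\sum\pm t_i$, summed over the active $i$, with independent fair signs. Here $t_i>2rw(c)$, and $t_l\le3^{i-l}t_i$ for $l>i$.

Two sign patterns that first differ at $i$ give sums at distance at least $2t_i-2\sum_{l>i}t_l\ge t_i$. So at most one pattern falls in a given interval of length $2rw(c)$. The conditional probability is therefore at most $2^{-\#\{\text{active}\}}$. Its mean is at most $(1-p_0/2)^N\le Cr^\nu$.
\end{proof}

\subsection{Cycles}

Put $\pi_j=\Pb(M_0>K\lambda^{-j})$. By (ii), $\sum_{j\ge0}(j+1)\pi_j<\infty$. Fix $K$ so large that $\sum_{j\ge0}\pi_j\le1/2$. Call a time $t$ \emph{quiet} if
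\[
M_{t-j}\le K\lambda^{-j}\quad\text{for all }j\ge0 .
\]
The probability of this event is $q=\prod_{j\ge0}(1-\pi_j)\ge1/2$. At a quiet time, $|U_t|\le C$.

Let $\Pb_0$ be the law conditional on $0$ being quiet, so that $\Pb_0\le2\Pb$. By ergodicity there are infinitely many quiet times in both directions. Under $\Pb_0$, denote them by $\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$. Cycle $i$ consists of the variables $(\eta_t,\eta_t',z_t',\zeta_t)$ with $t\in T_i=(\tau_{i-1},\tau_i]$. Its length is $\ell_i=\tau_i-\tau_{i-1}$. The law of $\ell=\ell_1$ does not depend on $n$.

\begin{lemma}\label{cyc}
Under $\Pb_0$ the cycles are i.i.d., and $\E_0\ell^2<\infty$.
\end{lemma}

\begin{proof}
The shift by $\tau_1$ preserves $\Pb_0$, being the induced map of a measure-preserving shift. So the cycles form a stationary sequence. If $0$ is quiet, then $t>0$ is quiet exactly when $M_{t-j}\le K\lambda^{-j}$ for $0\le j<t$. Thus cycle 1 is a function of the variables with positive index, and it is independent of all earlier cycles. This proves the first assertion.

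The renewal sequence is $q_t=\Pb_0(t\text{ is quiet})=\prod_{j<t}(1-\pi_j)$. It satisfies $0\le q_t-q\le\sum_{j\ge t}\pi_j$, so $B=\sum_{t\ge0}(q_t-q)<\infty$. Let $R(s)=\sum_{t\ge0}\Pb_0(\ell>t)s^t$ for $0<s<1$. The renewal equation gives
\[
\frac1{R(s)}=(1-s)\sum_{t\ge0}q_ts^t=q+(1-s)\sum_{t\ge0}(q_t-q)s^t .
\]
Hence $R(1)=1/q$ and $R(1)-R(s)\le q^{-2}B(1-s)$. Dividing by $1-s$ and letting $s\uparrow1$, we get $\sum_tt\,\Pb_0(\ell>t)<\infty$.
\end{proof}

We need a maximal inequality from \cite[Corollary 5.1]{CCK}. Let $\mathcal F$ be a countable class with envelope $F\in L^2$. Suppose that its $L^2(R)$ covering numbers at radius $\epsilon\|F\|_{L^2(R)}$ are at most $(C/\epsilon)^C$, for all $0<\epsilon\le1$ and all finitely supported probability measures $R$. Let $\Xi_1,\dots,\Xi_N$ be i.i.d., and let $\sup_f\|f\|_2\le\sigma\le\|F\|_2$. Then, with $\Lambda=\ln(e\|F\|_2/\sigma)$,
\begin{equation}\label{cck}
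\E\max_{l\le N}\sup_{f\in\mathcal F}\Big|\sum_{i\le l}(f(\Xi_i)-\E f)\Big|
\le C\Big[\sigma\sqrt{N\Lambda}+\Lambda\,\big\|\max_{i\le N}F(\Xi_i)\big\|_2\Big].
\end{equation}
The cited result has $l=N$. The maximum over $l$ costs a factor 4, by symmetrization and L\'evy's inequality. Taking $\sigma=\|F\|_2$ shows that
\begin{equation}\label{env}
\text{the left side of \eqref{cck} is at most }C\sqrt N\,\|F\|_2 .
\end{equation}

Let $\Phi$ be the class of differences of two indicators of sets in $\mathbb R^{d_0}$, each a Boolean combination of at most $d_0$ half-spaces. The number $d_0$ depends only on $p$. By Vapnik--Chervonenkis theory \cite[Section 2.6]{VW}, $\Phi$ satisfies the covering condition with envelope 1.

Consider the sums $\sum_{j\le L}\varphi(\Xi_j)$, $\varphi\in\Phi$, as functions of a finite collection of points $(\Xi_1,\dots,\Xi_L)$. They satisfy the same covering condition with envelope $L$. This observation is due to Levental \cite{Le}; see \cite[Lemma 2]{BP}. It follows from
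\[
\int\Big[\sum_{j\le L}(\varphi-\varphi')(\Xi_j)\Big]^2dR\le\int L\sum_{j\le L}(\varphi-\varphi')^2(\Xi_j)\,dR
=\|L\|_{L^2(R)}^2\|\varphi-\varphi'\|_{L^2(R')}^2,
\]
where $R'$ is the probability measure proportional to $\int L\sum_j\delta_{\Xi_j}\,dR$.

For variables $H_i(\theta)$ indexed by a countable set of $\theta$, define the seminorm
\[
\|H\|_n=n^{-1/2}\,\E_0\max_{N\le n}\sup_\theta\Big|\sum_{i=1}^N(H_i(\theta)-\E_0H_i(\theta))\Big|.
\]
Put $H_i^-=H_iI(\ell_i\le n^{1/4})$, $H_i^+=H_i-H_i^-$ and $\kappa=\lambda^{\nu/2}$. Put also $\alpha_n=\E_0\ell^2I(\ell>n^{1/4})$, which tends to zero by Lemma \ref{cyc}.

\begin{lemma}\label{max}
Let $1\le m\le n^{1/2}$ and $H_i(\theta)=\sum_{t\in T_i}\varphi_\theta(\Xi_t)$ with $\varphi_\theta\in\Phi$. Suppose that $(\Xi_t)_{t\in T_i}$ is a function, the same for every $i$, of cycles $i-m,\dots,i$. Then
\[
\|H^+\|_n\le C\alpha_n^{1/2}.
\]
If also $\sup_\theta\E_0H_1(\theta)^2\le C\kappa^{2m}$, then
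\[
\|H^-\|_n\le C(m\kappa^m+m^2n^{-1/4}).
\]
\end{lemma}

\begin{proof}
For $H^+$, group the cycles into consecutive blocks of $m$. The block sums with odd numbers are i.i.d., and so are those with even numbers. They are sums of the type just described, with envelope $F=\sum_{i\le m}\ell_iI(\ell_i>n^{1/4})$. Since $\E_0\ell I(\ell>n^{1/4})\le\alpha_nn^{-1/4}$,
\[
\E_0F^2\le m\alpha_n+m^2\alpha_n^2n^{-1/2}\le Cm\alpha_n .
\]
There are at most $2n/m$ blocks. By \eqref{env}, the complete blocks contribute at most $C(n\alpha_n)^{1/2}$ to $n^{1/2}\|H^+\|_n$. The incomplete block contributes at most twice the expected maximum of the block envelopes. This is at most $2(2n\,\E_0F^2/m)^{1/2}\le C(n\alpha_n)^{1/2}$.

For $H^-$, split the indices by their residue modulo $m+1$. Each part is i.i.d.\ and has at most $2n/m$ terms. The envelope $\ell I(\ell\le n^{1/4})$ is bounded by $n^{1/4}$ and has $L^2$ norm at most $C$. Apply \eqref{cck} with $\sigma=C\kappa^m$, so that $\Lambda\le Cm$. If this $\sigma$ exceeds the norm of the envelope, apply \eqref{env} instead. Each part contributes at most $C(n^{1/2}\kappa^m+mn^{1/4})$, and there are $m+1$ parts.
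\end{proof}

\subsection{The centred process}

Fix any positive sequence $\delta_n\to0$. Suprema over $\theta=(c,x)$ are taken over $|c|<\delta_n$, $x\in\mathbb R$. Put
\[
g_t(\theta)=I(\eps_t(c)\le x)-I(\eta_t\le x).
\]

\begin{proposition}\label{equi}
We have $\sup_\theta\E|g_0(\theta)|\to0$, and
\begin{equation}\label{eq}
\sup_\theta\,n^{-1/2}\Big|\sum_{t=1}^n(g_t(\theta)-\E g_0(\theta))\Big|\to0\quad\text{in probability}.
\end{equation}
\end{proposition}

\begin{proof}
Outside an event of probability at most $\rho_n+(p+1)\gamma_n$,
\[
|\eps_0(c)-\eta_0|=|cU_{-1}|\le C\delta_n\sum_{j\ge0}\lambda^{2j}M_{-1-j},
\]
and the series converges almost surely. If $g_0\ne0$, then $|\eta_0-x|\le|\eps_0(c)-\eta_0|$. The first assertion follows from the uniform continuity of $P$.

In \eqref{eq} we may restrict $\theta$ to rational points. Indeed, take rational $x_l\downarrow x$ with $x_l>x$, and rational $c_l$ with $|c_l-c|=o(x_l-x)$. Then $g_t(c_l,x_l)\to g_t(c,x)$ pointwise.

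\emph{Step 1: reduction to cycles.} Put $X_i(\theta)=\sum_{t\in T_i}g_t(\theta)$. We claim that it suffices to prove
\begin{equation}\label{goal}
\|X\|_n\to0 .
\end{equation}
By Kac's formula, $\E_0X_1=\E_0\ell\cdot\E g_0$. If $\tau_N$ is the last quiet time not exceeding $n$, then $N\le n$. Up to an error of at most $2\max_{i\le n+1}\ell_i$, the sum in \eqref{eq} equals
\[
\sum_{i\le N}(X_i-\E_0X_i)-\E g_0\sum_{i\le N}(\ell_i-\E_0\ell).
\]
The error is $o_P(n^{1/2})$ because $\E_0\ell^2<\infty$. So is the second term, uniformly in $\theta$, by Kolmogorov's inequality and the first assertion. Thus \eqref{goal} gives \eqref{eq} under $\Pb_0$.

Let $R_n(j)$ be the supremum in \eqref{eq} with the sum taken over $j<t\le j+n$. Then $|R_n(j)-R_n(0)|\le4jn^{-1/2}$. By stationarity, for every $l$,
\[
\Pb(R_n(0)>\epsilon)\le\Pb(\text{no quiet time in }[-l,0])+\sum_{j=0}^l\Pb_0(R_n(j)>\epsilon).
\]
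The first term does not depend on $n$ and vanishes as $l\to\infty$. This proves the claim.

\emph{Step 2: forgetting old cycles.} For $m\ge p$ and $t\in T_i$, put
\[
Y_{t-1}^{[m]}=Y_{t-1}-A^{t-1-\tau_{i-1-m}}U_{\tau_{i-1-m}},\qquad
\eps_t^{[m]}(c)=\eps_t(0)+cY_{t-1}^{[m]} .
\]
Here $\eps_t(0)=\eps_t-\sum_{j=0}^p\beta_j\zeta_{t-j}$, so these quantities depend only on cycles $i-m,\dots,i$. Define $X_i^{[m]}$ as $X_i$, with $\eps_t^{[m]}(c)$ in place of $\eps_t(c)$.

Let $w_t=w(cA^{t-1-\tau_{i-1}})$. The state at a quiet time is bounded, and $\tau_{i-1}-\tau_{i-1-m}\ge m$. Hence, for a fixed constant $C_1$,
\begin{equation}\label{err}
|\eps_t(c)-\eps_t^{[m]}(c)|\le C_1\lambda^mw_t .
\end{equation}
Consequently
\begin{equation}\label{sand}
|X_i-X_i^{[m]}|\le J_i^{[m]}:=\sum_{t\in T_i}I\big(w_t>0,\ |\eps_t^{[m]}(c)-x|\le C_1\lambda^mw_t\big).
\end{equation}

To bound $J_1^{[m]}$, let $\mathcal G$ be generated by all variables with positive index and by the whole sequence $\zeta$. The length $\ell_1$ is $\mathcal G$-measurable. For $t\in T_1$, the variable $\eps_t(c)$ is $cA^{t-1}U_0$ plus a $\mathcal G$-measurable term, and $w_t=w(cA^{t-1})$. Under $\Pb_0$ the vector $U_0$ is independent of $\mathcal G$, and its law is at most twice its law under $\Pb$.

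By \eqref{err}, the event in \eqref{sand} implies $|\eps_t(c)-x|\le2C_1\lambda^mw_t$. By Lemma \ref{ball}, its conditional probability given $\mathcal G$ is at most $C\kappa^{2m}$. Since $J_1^{[m]}\le\ell_1$, we get
\begin{equation}\label{Jb}
\sup_\theta\E_0(J_1^{[m]})^2\le\sup_\theta\E_0\big[\ell_1\,\E_0(J_1^{[m]}\mid\mathcal G)\big]\le C\kappa^{2m}\E_0\ell^2 .
\end{equation}

Each of $X^{[m]}$, $X^{[m+1]}-X^{[m]}$ and $J^{[m]}$ has the form required in Lemma \ref{max}, with $m+1$ in place of $m$ for the second. The point $\Xi_t$ consists of those of the following that are needed: $\eta_t$, $\eps_t(0)$, $Y_{t-1}^{[m]}$, $Y_{t-1}^{[m+1]}$, and the columns $W_1,\dots,W_p$ of $C_1\lambda^mA^{t-1-\tau_{i-1}+p}$. Since $C_1\lambda^mw_t=\max_j|cW_j|$, the event in \eqref{sand} is a Boolean combination of $6p$ half-spaces.

\emph{Step 3: summation over $m$.} For every $l$,
\[
\E_0X_1^2\le\E_0\ell^2I(\ell>l)+l\sum_{t=1}^l\E_0|g_t|\le\E_0\ell^2I(\ell>l)+2l^2\E|g_0| .
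\]
So $\sup_\theta\E_0X_1^2\to0$. Fix $m_0\ge p$. By \eqref{sand} and \eqref{Jb}, for all large $n$ and all $m\ge p$,
\[
\sup_\theta\E_0(X_1^{[m_0]})^2\le C\kappa^{2m_0},\qquad
\sup_\theta\E_0(X_1^{[m+1]}-X_1^{[m]})^2\le C\kappa^{2(m+1)},
\]
with $C$ independent of $m_0$. Let $m_n=\lceil\ln n/\ln(1/\kappa)\rceil$, and write
\[
X=(X-X^{[m_n]})+(X^{[m_n]})^++(X^{[m_0]})^-+\sum_{m=m_0}^{m_n-1}(X^{[m+1]}-X^{[m]})^- .
\]
For the first term, \eqref{sand} gives
\[
\|X-X^{[m_n]}\|_n\le\|J^{[m_n]}\|_n+2n^{1/2}\sup_\theta\E_0J_1^{[m_n]}.
\]
This tends to zero by Lemma \ref{max}, \eqref{Jb} and $\kappa^{m_n}\le1/n$. By Lemma \ref{max}, the seminorms of the remaining terms add up to at most
\[
C\alpha_n^{1/2}+C\sum_{m\ge m_0}m\kappa^m+Cm_n^3n^{-1/4}.
\]
Letting $n\to\infty$ and then $m_0\to\infty$ proves \eqref{goal}.
\end{proof}

\subsection{The mean}

Put $h_x(y)=I(y\le x)+I(y\le-x)-1$, so that $\hat S_n(x)=n^{-1/2}\sum_{t=1}^nh_x(\hat\eps_t)$. A symmetric variable $Z$ with continuous d.f.\ has $\E h_x(Z)=0$.

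\begin{lemma}\label{drift}
In both cases of Theorem \ref{outl}, $\sup_\theta|n^{1/2}\E h_x(\eps_0(c))-\mu(x)|\to0$.
\end{lemma}

\begin{proof}
Let $b=\beta-c^T$, $b_0=-1$ and $Z=-\sum_{j=0}^pb_j\zeta_{-j}$. Then $\eps_0(c)=\eps_0+cU_{-1}+Z$, with independent summands.

We first replace $U_{-1}$ by $U_{-1}^0$, one innovation at a time. Put
\[
R_l=\eps_0+\sum_{j<l}cA^j\ee\,\eta_{-1-j}+\sum_{j\ge l}cA^j\ee\,\eps_{-1-j}.
\]
Then $|R_l-R_{l+1}|\le z'_{-1-l}|cA^l\ee|M_{-1-l}$, and $z'_{-1-l}$ is independent of $(R_{l+1},M_{-1-l})$. Therefore
\[
|\Pb(R_l\le x)-\Pb(R_{l+1}\le x)|\le\rho_nr_{n,l},\qquad
r_{n,l}=\sup_\theta\Pb\big(|R_{l+1}-x|\le|cA^l\ee|M_{-1-l}\big).
\]
For fixed $l$ and any $\epsilon>0$,
\[
r_{n,l}\le\Pb(C\delta_nM_0>\epsilon)+\sup_y\Pb(|\eps_0-y|\le\epsilon).
\]
So $r_{n,l}\to0$ by the uniform continuity of $P$ and $Q$. For $l\ge p$ we have $|cA^l\ee|\le C\lambda^{2l}w(c)$. If $w(c)=0$, the probability in $r_{n,l}$ vanishes, since $R_{l+1}$ has no atoms. Otherwise Lemma \ref{ball} applies, and we get
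\[
r_{n,l}\le\Pb(M_0>\lambda^{-l})+C\lambda^{\nu l}.
\]
This bound is summable in $l$, so $\sum_lr_{n,l}\to0$.

Now $R_l\to\eps_0+cU_{-1}^0$ almost surely, and the limit has a continuous d.f. Hence the d.f.'s of $\eps_0+cU_{-1}$ and $\eps_0+cU_{-1}^0$ differ by $o(n^{-1/2})$, uniformly in $\theta$. Adding the independent variable $Z$ preserves this bound. Thus
\[
\E h_x(\eps_0(c))=(1-\rho_n)\E h_x(\eta_0+cU^0_{-1}+Z)+\rho_n\E h_x(\eta_0'+cU^0_{-1}+Z)+o(n^{-1/2}).
\]
Since $cU_{-1}^0+Z\to0$ in probability uniformly in $c$, the second expectation on the right tends to $a(x)$ uniformly.

If $\Pi$ is symmetric, the first expectation on the right is exactly zero. In case $1^\circ$, split it according to the values of $z_0,\dots,z_{-p}$. The term with no outlier is zero by symmetry, and the terms with two or more outliers are $O(1/n)$. What remains is
\[
\gamma_n(1-\gamma_n)^p\sum_{j=0}^p\E\big[P(x-cU^0_{-1}+b_j\xi_1)+P(-x-cU_{-1}^0+b_j\xi_1)-1\big].
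\]
The sum tends to $d(x,\Pi)$ uniformly in $\theta$, by the uniform continuity of $P$.
\end{proof}

\subsection{The limit theorems and the estimator}

\begin{proof}[Proof of Theorems \ref{main} and \ref{outl}]
By (iii), we can choose $\delta_n\to0$ so that $|(\beta-\hat\beta_n)^T|<\delta_n$ with probability tending to one. Apply Proposition \ref{equi} at $x$ and at $-x$, and then Lemma \ref{drift}. This gives
\[
\sup_x\Big|\hat S_n(x)-n^{-1/2}\sum_{t=1}^nh_x(\eta_t)-\mu(x)\Big|\to0\quad\text{in probability}.
\]
By Donsker's theorem, $\hat S_n$ converges weakly to $V+\mu$ in the uniform norm. The limit is bounded and continuous. The assertion for $\hat D_n$ follows.

Proposition \ref{equi} and the Glivenko--Cantelli theorem also give $\sup_x|\hat G_n(x)-P(x)|\to0$ in probability. The map $(f,H)\mapsto\int f^2dH$ is continuous in the uniform norms at each pair $(f,P)$ with $f$ bounded and continuous. The assertion for $\hat\omega_n^2$ follows.

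Finally, $n^{-1/2}(\hat\nu_j^+-\hat\nu_j^-)=\hat S_n(x_j)-\hat S_n(x_{j-1})$ and $\hat\nu_j^+/n\to p_j$. The increments $V(x_j)-V(x_{j-1})$ are independent centred normal variables with variances $2p_j$. This proves Theorem \ref{outl}. Theorem \ref{main} is the case $\gamma_n=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{est}]
The cube contains $\beta$, since $|\beta_j|\le\binom pj$. We have $L_n(b)=\int|f_n(b,x)|^2\phi(x)\,dx$, where $\phi$ is the standard normal density and $f_n(b,x)=n^{-1}\sum_te^{ixe_t(b)}$.

Let $u_t^0$ be the solution of \eqref{ar} driven by $\eta$. Replacing $y$ by $u^0$ changes $f_n$ by at most
\[
n^{-1}\sum_{t=1}^n\min\Big\{2,\ C|x|\sum_{j=0}^p|y_{t-j}-u_{t-j}^0|\Big\}.
\]
The mean of this bound tends to zero, since $y_0-u_0^0\to0$ in probability. For $u^0$, apply the ergodic theorem in the space of continuous functions on a compact set of pairs $(b,x)$. It follows that $L_n$ converges in probability, uniformly on the cube, to the continuous function
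\[
L(b)=\int\big|\E e^{ix\eta_0}\big|^2\,\big|\E e^{ix(\beta-b)^TU_0^0}\big|^2\phi(x)\,dx .
\]
For $b\ne\beta$, the variable $(\beta-b)^TU_0^0$ is nondegenerate, by the basis property. So the modulus of its characteristic function is less than one for all small $x\ne0$. Hence $L(b)<L(\beta)$, and consistency follows.
\end{proof}

\subsection{Necessity of the conditions}\label{secnec}

We use an inequality of Littlewood--Offord type for monotone functions. For linear functions a sharper bound is classical; see \cite{Er} for equal weights.

\begin{lemma}\label{LO}
Let $\sigma_1,\dots,\sigma_N$ be independent fair signs. Suppose that changing $\sigma_s$ from $-1$ to $1$ always increases $F(\sigma)$ by at least $w_s\ge0$. Let $W^2=\sum_sw_s^2>0$. Then, for an interval $I$ of length $r\ge\max_sw_s$,
\[
\Pb(F(\sigma)\in I)\le C(r/W)^{1/6},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
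Let $J=\lceil(W/r)^{1/3}\rceil$. We may assume that $8J^2r<W$, since otherwise $r/W$ is bounded below.

Using one uniform variable for each coordinate, construct sign vectors $\sigma^0\le\sigma^1\le\dots\le\sigma^J$. Each has independent coordinates, and $\E\sigma_s^l=lw_s/(JW)$. Then
\[
F(\sigma^{l+1})-F(\sigma^l)\ge\sum_sw_sI(\sigma_s^{l+1}\ne\sigma_s^l).
\]
The right side has mean $W/(2J)\ge2r$ and variance at most $rW/(2J)$. By Chebyshev's inequality, it exceeds $r$ with probability at least $1-8Jr/W$.

So, outside an event of probability $8J^2r/W$, at most one of the values $F(\sigma^l)$ lies in $I$. Hence, for some $l$,
\[
\Pb(F(\sigma^l)\in I)\le1/J+8J^2r/W\le C(r/W)^{1/3}.
\]
The density of the law of $\sigma^0$ with respect to that of $\sigma^l$ has second moment $\prod_s[1-(\E\sigma_s^l)^2]^{-1}\le e^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
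If $G$ has an atom of mass $\pi$ at $x$, take $b_n=\beta$. By symmetry, $G(x)+G(-x)-1=\pi$. So $\liminf\hat\omega_n^2/n\ge\pi^3$ almost surely.

Now let $G$ be continuous, with $\E\ln^2(1+|\eps_1|)=\infty$. It suffices to show that $\hat\omega_n^2\to\infty$ in probability when $\hat\beta_n=\beta-c\,\ee$, for each fixed number $c>0$. A diagonal argument then gives a suitable sequence $c_n\to0$.

Write $u_t=\sum_{j\ge0}\psi_j\eps_{t-j}$. All $\psi_j$ are nonnegative. For an index $i$ with $\beta_i>0$ we have $\psi_{il}\ge\beta_i^l$ for all $l\ge0$. The residuals are
\[
\hat\eps_t=\eps_t+cu_{t-1}=\sum_{j\ge0}k_j\eps_{t-j},\qquad k_0=1,\quad k_j=c\psi_{j-1}\ge0 .
\]
Choose $x_*>0$ such that $\Pb(\sum_jk_j|\eps_{-j}|\le x_*)\ge1/2$. Say that $s$ \emph{dominates} at time $s+j$ if
\[
k_j|\eps_s|>x_*+\sum_{l\ne j}k_l|\eps_{s+j-l}| .
\]
In that case $|\hat\eps_{s+j}|>x_*$, and $\hat\eps_{s+j}$ has the sign of $\eps_s$, whatever the other signs are.

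For an integer $K$, let $w_s$ be the number of $j\in\{1,\dots,K\}$ such that $s$ dominates at $s+j$. The sequence $w_s$ is stationary and ergodic, and it depends only on the absolute values of the innovations. The sum over $l\ne j$ is independent of $\eps_s$, so
\[
\E(w_0\mid\eps_0)\ge\tfrac12\#\{1\le j\le K:\ k_j|\eps_0|>2x_*\}.
\]
Since $k_{il+1}\ge c\beta_i^l$, the limit of the right side as $K\to\infty$ is at least $c_1\ln(1+|\eps_0|)-c_2$, with constants $c_1,c_2>0$. By Jensen's inequality and monotone convergence,
\begin{equation}\label{vK}
v_K:=\E w_0^2\to\infty\qquad(K\to\infty).
\end{equation}

Fix $B>0$ and $t\le n/2$. Condition on all $|\eps_s|$ and on the signs of the $\eps_s$ with $s\notin(n/2,n-K]$. This fixes $x=\hat\eps_t$ and all $w_s$. The remaining signs are independent and fair.

Suppose that $|x|\le x_*$. The function $h_x$ is nonincreasing. It equals $1$ to the left of $-x_*$ and $-1$ to the right of $x_*$. As all $k_j\ge0$, changing the free sign of $\eps_s$ from $-1$ to $1$ increases
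\[
F=-n^{1/2}\hat S_n(x)=-\sum_{t'=1}^nh_x(\hat\eps_{t'})
\]
by at least $2w_s$. By the ergodic theorem, $\sum_{n/2<s\le n-K}w_s^2\ge nv_K/3$ with probability tending to one. Lemma \ref{LO} with $r=2Bn^{1/2}$ gives
\[
\limsup_{n\to\infty}\max_{t\le n/2}\Pb\big(|\hat\eps_t|\le x_*,\ |\hat S_n(\hat\eps_t)|\le B\big)\le C(B^2/v_K)^{1/12}.
\]
The left side does not depend on $K$, so it is zero by \eqref{vK}.

By the ergodic theorem again, with probability tending to one at least $n/5$ indices $t\le n/2$ have $|\hat\eps_t|\le x_*$. Only $o_P(n)$ of them have $|\hat S_n(\hat\eps_t)|\le B$. Therefore
\[
\hat\omega_n^2=n^{-1}\sum_{t=1}^n\hat S_n(\hat\eps_t)^2\ge B^2/6
\]
with probability tending to one. Since $B$ is arbitrary, $\hat\omega_n^2\to\infty$ in probability. The last assertion of the theorem follows on combining this with Theorem \ref{main}.
\end{proof}

\end{document}
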